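# RATE-FREE INFINITESIMAL PERTURBATION ANALYSIS FOR MAKE-TO-STOCK FLUID NETWORKS, WITH AN EXACT DIFFERENTIABILITY CRITERION FOR MARKOV ON/OFF LINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate derivatives of finite-horizon and discounted inventory costs with respect to hedging points, in deadlock-free make-to-stock networks with exogenous capacities and no routing choices. For arbitrary right-continuous cumulative inputs with left limits, the directional sample derivatives satisfy a recursion that uses no rates. They are unbiased wherever the expected backlog is locally finite. We then ask when a gradient exists. Consider a serial line that starts with a full finished goods buffer and empty intermediate buffers of sizes $\theta_1,\dots,\theta_K$, and whose rates are piecewise constant with holding times that have densities. Under the same finiteness condition, an unbiased sample gradient exists unless, for some nonzero integer vector $b$, the partial sums $b_1\theta_1+\dots+b_j\theta_j$ are all nonnegative and the last one is zero. For independent Markov on/off machines and constant demand the criterion is exact: the expected discounted backlog is nondifferentiable at every such point.

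## 1. INTRODUCTION

The hedging points of a Make-To-Stock (MTS) system can be tuned on line if the derivatives of the cost can be estimated from an observed trajectory. Panayiotou and Cassandras (2004) derived such estimators by Infinitesimal Perturbation Analysis (IPA) for a two-machine Stochastic Fluid Model; see also Panayiotou and Cassandras (2006). Their Theorem 5 states that the estimators are unbiased under three assumptions: the rates are piecewise analytic (A1), events do not coincide apart from three specified pairs (A2), and no two rates agree on an interval (A3). The estimators use the values of the rates at event times. Also, A3 fails whenever two machines are down together.

Among earlier results, Panayiotou et al. (2002) treat the same system with piecewise constant rates, and Glasserman and Tayur (1995) treat multistage systems in discrete time. The closest network results are those of Xie (2002) and Wardi et al. (2013). The first proves concavity of cumulative production and derives gradient estimators for fluid event graphs with on/off transitions. The second gives IPA recursions for continuous marked graphs, driven by the discontinuities of the flow rates.

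For irregular inputs, Mandelbaum and Ramanan (2010) differentiate Harrison–Reiman reflection maps on the orthant. Lipshutz and Ramanan (2018) allow more general polyhedra, for continuous paths that spend zero time on intersections of faces. A production line typically keeps several buffers at their boundaries for a positive time. Finally, Shapiro and Wardi (1994) showed that expected performance can be nondifferentiable on a dense set when event time distributions have atoms.

This paper strengthens the unbiasedness theorem in two ways.

First, Theorems 1 and 2 remove A1–A3, the need for rates, and the restriction to two machines. They apply to the networks of Section 2, at every parameter value and in every direction. The inputs may have jumps or unbounded variation. The only probabilistic requirement is that the expected backlog be finite near the operating point.

Second, Theorem 4 determines when the two-sided identity $\nabla\mathbb E[L]=\mathbb E[\nabla L]$ survives in a line of any length. We take piecewise constant rates whose holding times have densities, and start with the finished goods buffer full and the others empty. The only obstruction is then an arithmetic condition on the buffer sizes, which we call *resonance*. For Markov on/off machines and constant demand, every resonance makes the expected discounted backlog nondifferentiable, although all holding times are exponential.

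Several of our tools are known. Shortest-path formulas are standard for min-plus systems (Baccelli et al. (1992)). The derivative of a reflection map is expressed through its optimizing times in Mandelbaum and Ramanan (2010). Convexity is used to justify IPA in Hu (1992), and to pass from sample kinks to kinks of the mean in Shapiro and Wardi (1994). To our knowledge, the recursion in this generality and the resonance criterion are new. We do not treat long-run averages or operation-dependent failures.

## 2. MODEL

Nodes $1,\dots,N$ are machines and node $0$ is the demand. Let $A_i(t)$ be the cumulative capacity of machine $i$ and $A_0(t)=D(t)$ the cumulative demand. These *inputs* are random, right-continuous with left limits, and zero at $t=0$. They do not depend on the parameter $\theta$, which ranges over an open set $\Theta$. When rates exist, we denote them by $\mu_i(t)$ and $\rho(t)$.

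Let $Z_i(t)$ be the cumulative output of node $i$ and $I_i(t)$ its unused capacity. The nodes are joined by finitely many arcs. An arc $a=(i,j)$, $i\ne j$, prevents $i$ from getting ahead of $j$ by more than an *allowance* $m_a(\theta)$:

$$Z_i=A_i-I_i,\qquad q_a(t):=m_a(\theta)+Z_j(t)-Z_i(t)\ge0. \tag{1}$$

The arc is *tight* when $q_a(t)=0$. Each $I_i$ is nondecreasing and right-continuous, $I_i(0)=0$, and

$$\int_0^\infty \mathbf 1[q_a(t)>0\text{ for all arcs }a\text{ leaving }i]\,dI_i(t)=0. \tag{2}$$

Machine 1 feeds the finished goods buffer $F$. Its level, which is negative during a backlog, is

$$x(t)=x_0(\theta)+Z_1(t)-D(t).$$

The following conditions are part of the model.

- The functions $m_a$ and $x_0$ are affine and nonnegative on $\Theta$.
- Every directed cycle has positive total allowance, so there is no deadlock.
- No arc leaves node 0, so $Z_0=D$.
- Every machine is reachable from machine 1, and node 0 is reachable from every machine.

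The main example is the *serial line*. Put $K=N-1$, and let $\theta=(\theta_F,\theta_1,\dots,\theta_K)$ have positive entries. Buffer $W_k$ has size $\theta_k$, is filled by machine $k+1$, is drained by machine $k$, and starts empty. Its content is $y_k=Z_{k+1}-Z_k$. The allowances are

$$m_{(k,k+1)}=0,\qquad m_{(k+1,k)}=\theta_k,\qquad m_{(1,0)}=\theta_F-x_0 .$$

These arcs are tight when $W_k$ is empty, $W_k$ is full, and $F$ is full, respectively. The system of Panayiotou and Cassandras (2004) has $N=2$ and $x_0=0$. Other arc sets describe assembly, limits on total work in process, and echelon base-stock control.

The objective is $J(\theta)=\mathbb E[L(\theta)]$, where

$$L(\theta)=\int_0^\infty\Big(c_F[x(t)]^++c_D[-x(t)]^++\sum_a c_aq_a(t)\Big)\lambda(dt) \tag{3}$$

and $\lambda$ is a finite measure with a density. The *horizon-$T$ criterion* has density $1/T$ on $[0,T]$. A *discounted criterion* has density $e^{-\beta t}$ with $\beta>0$. The coefficients may be any real numbers, so (3) includes the integrated buffer contents, as well as

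$$X(\theta)=\int x\,d\lambda,\qquad X^-(\theta)=\int[-x]^+d\lambda .$$

## 3. INFINITESIMAL PERTURBATION ANALYSIS (IPA)

For a direction $v$, write $f'(\theta;v)=\lim_{\varepsilon\downarrow0}[f(\theta+\varepsilon v)-f(\theta)]/\varepsilon$ and $v_a=\nabla m_a\cdot v$. The next two assumptions are used only where they are named.

**Assumptions:**

**B1:** $\mathbb E[X^-]$ is finite in a neighborhood of $\theta$.

**B2:** The vector $(\rho,\mu_1,\dots,\mu_N)$ takes values $\xi_1,\xi_2,\dots$ on consecutive intervals of lengths $\tau_1,\tau_2,\dots$, with $\sum_l\tau_l=\infty$. Given the sequence $(\xi_l)$, each vector $(\tau_1,\dots,\tau_k)$ has a density.

For nonnegative costs with $c_D>0$, B1 is necessary for $J$ to be finite near $\theta$. It holds if the inputs are nondecreasing and $\mathbb E\int D\,d\lambda<\infty$, since Lemma 2 below then gives $Z_1\ge0$. B2 allows different nodes to have equal rates.

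### 3.1 Preliminary Results

Fix a realization of the inputs. To accommodate jumps, we add an instant $t-$ immediately before each $t>0$, at which every process takes its left limit. Any bounded sequence of instants has a monotone subsequence, along which all processes converge to their values at a limiting instant. The minima over instants that appear below are therefore attained.

We use Skorokhod's lemma (see Whitt (2002), Chapter 14). Let $\psi$ be right-continuous with left limits, with $\psi(0)\ge0$. Then there is exactly one nondecreasing right-continuous $I$ with $I(0)=0$, $\psi+I\ge0$ and $\int\mathbf 1[\psi+I>0]\,dI=0$, namely $I(t)=\sup_{s\le t}[-\psi(s)]^+$.

Taking $\psi=\min_{a=(i,j)}(m_a+Z_j)-A_i$ shows that (1)–(2) are equivalent to $Z=\Phi(Z)$, where

$$\Phi(Z)_i(t)=\min\Big\{A_i(t),\ \min_{a=(i,j),\ s\le t}\big[A_i(t)-A_i(s)+m_a+Z_j(s)\big]\Big\}. \tag{4}$$

A *chain from $(i,t)$* consists of arcs $a_k=(i_{k-1},i_k)$, $k=1,\dots,r$, with $i_0=i$ and $r\ge0$, together with instants

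$$t=t_0\ge t_1\ge\dots\ge t_r\ge t_{r+1}=0 .$$

It crosses $a_k$ at $t_k$ and occupies node $i_k$ on the segment $[t_{k+1},t_k]$. Its *weight* is

$$\sum_{k=1}^r m_{a_k}(\theta)+\sum_{k=0}^r\big[A_{i_k}(t_k)-A_{i_k}(t_{k+1})\big]. \tag{5}$$

**Lemma 1.** *Fix $T$ and a compact subset of $\Theta$. There are $\kappa>0$ and a path-dependent $C<\infty$ such that, for $\theta$ in this subset and $t\le T$, every chain with $r$ arcs has weight at least $\kappa r/2-C$.*

*Proof.* Removing simple cycles from the sequence of arcs leaves at most $N$ arcs. So the first sum in (5) is at least $\kappa(r-N)$ for some $\kappa>0$.

Partition the instants of $[0,T]$ into finitely many intervals, say $M$, on each of which every input oscillates by at most $\kappa/2$. At most $M$ segments have endpoints in different intervals, and each of these contributes at least $-2\max_i\sup_{[0,T]}|A_i|$. Each remaining segment contributes at least $-\kappa/2$. ∎

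**Lemma 2.** *Equations (1)–(2) have a unique solution, and $Z_i(t)$ is the least weight of a chain from $(i,t)$. If the inputs are nondecreasing, so is every $Z_i$.*

*Proof.* By induction, $\Phi^r(A)_i(t)$ is the least weight of a chain with at most $r$ arcs. Each iterate is right-continuous with left limits. By Lemma 1 the iterates eventually coincide on $[0,T]$, and their limit solves $Z=\Phi(Z)$.

Any solution satisfies $Z=\Phi^r(Z)$. The right side is a minimum of two kinds of terms: weights of chains with fewer than $r$ arcs, and weights of chains with $r$ arcs reduced by $I_{i_r}(t_r)$. Since $I$ is bounded on $[0,T]$, Lemma 1 excludes the second kind for large $r$. This proves uniqueness.

If the inputs are nondecreasing and $s\le t$, replacing each $t_k$ by $\min(t_k,s)$ does not increase the weight. Hence $Z_i(s)\le Z_i(t)$. ∎

The construction also shows that $Z$ is jointly measurable in the realization and in time.

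Let $C_{i,n}(t)$ be the least value of the second sum in (5) among chains that cross each arc $a$ exactly $n_a$ times. It does not depend on $\theta$, and

$$Z_i(t;\theta)=\min_n\{n\cdot m(\theta)+C_{i,n}(t)\}. \tag{6}$$

By Lemma 1, finitely many $n$ suffice locally. Thus $Z_i(t;\cdot)$ is concave and piecewise affine on every closed cube in $\Theta$.

The minimizing chains can be recognized without computing their weights. Call a chain *tight* if each arc is tight when it is crossed and no capacity is lost along its segments, that is, $I_{i_k}(t_k)=I_{i_k}(t_{k+1})$ for all $k$.

**Lemma 3.** *A chain has least weight if and only if it is tight.*

*Proof.* Substitute $A=Z+I$ and $m_{a_k}=q_{a_k}(t_k)+Z_{i_{k-1}}(t_k)-Z_{i_k}(t_k)$ in (5). The $Z$ terms telescope, and the weight becomes

$$Z_i(t)+\sum_{k=1}^r q_{a_k}(t_k)+\sum_{k=0}^r\big[I_{i_k}(t_k)-I_{i_k}(t_{k+1})\big]. \tag{7}$$

Every term in the two sums is nonnegative. ∎

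### 3.2 Sample Function Derivatives

**Theorem 1.** *For every realization, every $\theta\in\Theta$ and every $v$, the derivatives $\delta_i(t)=Z_i(t;\cdot)'(\theta;v)$ exist. They form the unique real-valued solution of*

$$\delta_i(t)=\min\big\{v_a+\delta_j(s):\ a=(i,j),\ s\le t,\ q_a(s)=0,\ I_i(s)=I_i(t)\big\}, \tag{8}$$

*where $0$ is added to the set if $I_i(t)=0$.*

*Proof.* The directional derivative of a finite minimum of affine functions is the least derivative among the minimizers. By (6) and Lemma 3,

$$\delta_i(t)=\min\Big\{\sum_k v_{a_k}:\ \text{tight chains from }(i,t)\Big\}. \tag{9}$$

Separating the first arc of the chain gives (8).

Let $\tilde\delta$ be another solution. Applying (8) along a tight chain gives $\tilde\delta\le\delta$. Conversely, start at $(i,t)$ and repeatedly follow a minimizer in (8) for $\tilde\delta$. After $r$ steps, (7) shows that the resulting chain has weight $Z_i(t)+I_{i_r}(t_r)$, which is bounded independently of $r$. By Lemma 1 the procedure stops, and it can stop only at the added value $0$. The chain is then tight, and its sum in (9) equals $\tilde\delta_i(t)$. Hence $\tilde\delta\ge\delta$. ∎

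Set $x'(t)=\nabla x_0\cdot v+\delta_1(t)$. The IPA estimator is

$$G(\theta;v)=\int\Big(h(t)+\sum_{a=(i,j)}c_a\big[v_a+\delta_j(t)-\delta_i(t)\big]\Big)\lambda(dt), \tag{10}$$

where

$$h=\begin{cases}c_Fx' & \text{if }x>0,\\ -c_Dx' & \text{if }x<0,\\ c_F[x']^++c_D[-x']^+ & \text{if }x=0.\end{cases}$$

It uses only the sign of $x$, the times at which arcs are tight, and the intervals on which a machine loses no capacity.

#### 3.2.1. Event-Driven Evaluation

Suppose that finitely many event times $0=e_0<e_1<\cdots$ divide $[0,T]$ into open intervals on which the set of tight arcs is fixed and each $I_i$ is constant or strictly increasing. Call machine $i$ *held* on $(e_k,e_{k+1})$ and at $e_{k+1}-$ if $I_i$ increases on that interval. Call it held at $e_k$ if $I_i$ jumps there.

The tight arcs never form a cycle, because the $q_a$ around a cycle add up to its allowance. So we can order the nodes with $j$ before $i$ whenever $(i,j)$ is tight. Start with $\delta=0$ and process $e_0,\ (e_0,e_1),\ e_1-,\ e_1,\dots$ in turn. At each step, visit the machines in such an order and apply this rule:

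> If $i$ is held, set $\delta_i$ to the least $v_a+\delta_j$ over the tight arcs $a=(i,j)$. Otherwise, take the least of these values and the old $\delta_i$.

This is (8): a lost amount of capacity removes all earlier instants $s$ from the minimum, and otherwise they all remain. The work per event and direction is linear in the size of the network.

In the two-machine line with $x_0=0$, A3 makes a machine held throughout each of its boundary periods. Under A2, the updates at event instants either change nothing or are overwritten immediately. With $v=(v_F,v_W)$, the rule becomes

$$F\text{ full: }\delta_1\leftarrow v_F,\qquad W\text{ empty: }\delta_1\leftarrow\delta_2,\qquad W\text{ full: }\delta_2\leftarrow\delta_1+v_W .$$

Here $x'=\delta_1$ and $y'=\delta_2-\delta_1$. The partial derivatives of the state are therefore integer counters, even when the rates vary continuously.

Without A3, buffer trajectories alone do not determine the derivative. Take one machine with $x_0=0$, $\theta_F=\rho=1$ and $\mu_1=2$ on $[0,1]$. Afterwards let $\mu_1$ be either 1 or 2. In both cases $x(t)=\min(t,1)$. For $t>1$, however, the right derivative in $\theta_F$ is 0 in the first case and 1 in the second.

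### 3.3 Unbiasedness

**Theorem 2.** *Under B1, $J$ is finite and Lipschitz near $\theta$. With probability one, $L'(\theta;v)=G(\theta;v)$ for all $v$. Moreover,*

$$J'(\theta;v)=\mathbb E[G(\theta;v)]\qquad\text{for all }v. \tag{11}$$

*In particular, any partial derivative of $L$ that exists w.p. 1 is unbiased. If $G(\theta;\cdot)$ is linear w.p. 1, then $L$ is differentiable at $\theta$ w.p. 1, $J$ is differentiable at $\theta$, and*

$$\nabla J(\theta)=\mathbb E[\nabla L(\theta)]. \tag{12}$$

*Proof.* Choose a closed cube $Q\subset\Theta$, with center $\theta$ and half-side $2\eta$, on which $\mathbb E[X^-]$ is finite. Put $U_i=Z_i-D$. Adding the constraints (1) along paths from 1 to $i$ and from $i$ to 0 gives

$$|U_i|\le c+[-x]^+\quad\text{on }Q,$$

with $c$ deterministic. Let $H(t)$ be the largest $|U_i(t;\vartheta)|$ over all $i$, with $\vartheta$ ranging over the vertices and the center of $Q$. By B1, $\mathbb E\int H\,d\lambda<\infty$.

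Concavity gives $U_i\ge-H$ on $Q$, and then

$$U_i(t;\vartheta)\le2U_i(t;\theta)-U_i(t;2\theta-\vartheta)\le3H(t).$$

A concave function bounded in absolute value by $3H$ on $Q$ has Lipschitz constant at most $6H/\eta$, in the maximum norm, on the concentric cube of half-side $\eta$. On that cube, the integrand of (3) and its Lipschitz constant are thus bounded by a deterministic multiple of $1+H(t)$.

By Theorem 1, the directional derivative of this integrand is the integrand of (10). Dominated convergence under $\lambda$ gives $L'=G$ whenever $\int H\,d\lambda<\infty$. Dominated convergence under $\mathbb P\otimes\lambda$ gives (11). Applying (11) to $v$ and $-v$ gives the statement on partial derivatives. Finally, a locally Lipschitz function on Euclidean space is differentiable wherever its directional derivative is linear, which gives (12). ∎

Theorem 5 of Panayiotou and Cassandras (2004) is the statement on partial derivatives for the two-machine line under A1–A3.

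### 3.4 Existence of the Gradient

Call $\theta$ *regular* if, for $\mathbb P\otimes\lambda$-almost every $(\omega,t)$, the functions $Z_i(t;\cdot)$ and $[x(t;\cdot)]^+$ are affine near $\theta$. At a regular point $G$ is linear w.p. 1, so B1 implies (12).

#### 3.4.1. General Networks

Under B2, a *grid chain* from $(i,t)$ is a chain whose instants all belong to $\{0,t\}\cup\{\tau_1+\dots+\tau_l:l\ge1\}$.

**Lemma 4.** *Under B2, $Z_i(t;\cdot)$ is the least weight of a grid chain from $(i,t)$. For fixed $\theta$ and almost every $(\omega,t)$:*

*(i) any two tight grid chains from $(i,t)$ occupy nodes with equal rates on each interval of the grid;*

*(ii) if $Z_1(t;\cdot)$ is affine near $\theta$, so is $[x(t;\cdot)]^+$.*

*Proof.* Fix the arcs of a chain and a closed grid interval containing each of its instants. The weight is then affine in the instants. They range over a product of simplices whose vertices are grid chains, which proves the first claim.

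Condition on $(\xi_l)$ and restrict to the event that $t$ lies in the $k$th interval. Under $\mathbb P\otimes\lambda$, the vector

$$u=(\tau_1,\dots,\tau_{k-1},\ t-\tau_1-\dots-\tau_{k-1})$$

has an absolutely continuous distribution. A grid chain has weight $n\cdot m(\theta)+\alpha\cdot u$, where $\alpha_l$ is the rate of the node it occupies in interval $l$. Two chains with different vectors $\alpha$ have equal weight only if $u$ lies on a hyperplane. There are countably many pairs of chains, so (i) follows.

If $Z_1(t;\cdot)$ is affine near $\theta$, it agrees there with the weight of any tight grid chain. Then

$$x(t)=x_0+n\cdot m+(\alpha-\alpha^0)\cdot u,$$

where $\alpha^0$ lists the demand rates. If $\alpha\neq\alpha^0$, then $x(t;\theta)\ne0$ for $u$ off a hyperplane. If $\alpha=\alpha^0$, then $x(t;\cdot)\ge0$ near $\theta$. In both cases (ii) holds. ∎

**Theorem 3.** *(a) For any input law, the points that are not regular lie in a countable union of hyperplanes.*

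*(b) Under B2, $\theta$ is regular if every integer combination of the allowances that vanishes at $\theta$ vanishes identically.*

*Proof.* (a) Under $\mathbb P\otimes\lambda$, each of the variables $C_{i,n'}-C_{i,n}$ and $D-C_{1,n}$ has at most countably many atoms. Exclude the points where a nonconstant function $(n-n')\cdot m$ or $x_0+n\cdot m$ equals an atom of the corresponding variable. At any other point, almost everywhere, the minimizing affine functions in (6) coincide, and $x(t;\cdot)$ is either nonzero or locally constant.

(b) By Lemma 4(i), two tight grid chains have the same $\alpha$, so $(n-n')\cdot m(\theta)=0$. By hypothesis their weights are then the same affine function. Hence each $Z_i(t;\cdot)$ is affine near $\theta$, and Lemma 4(ii) applies. ∎

#### 3.4.2. Serial Lines

In a line, only some integer relations matter. From now on $n\cdot\theta$ means $\sum_{k=1}^Kn_k\theta_k$. Call $\theta$ *resonant* if there is a nonzero $b\in\mathbb Z^K$ such that

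$$\sum_{k=1}^jb_k\theta_k\ge0\quad(1\le j<K),\qquad \sum_{k=1}^Kb_k\theta_k=0. \tag{13}$$

We first express resonance in terms of walks. Put $p_i=\theta_1+\dots+\theta_{i-1}$. Two walkers on $\{1,\dots,N\}$ start at a common site, take finitely many steps of size one, one walker at a time, and end at a common site. At each stage let $i,i'$ be their positions, and let $n_k,n'_k$ count their steps $k\to k+1$ so far. The pair of walks is *admissible* if, at every stage,

$$w:=(n'-n)\cdot\theta\quad\text{lies between }0\text{ and }p_{i'}-p_i,\text{ inclusive}. \tag{14}$$

In the application, $|w|$ is the amount of fluid stored between machines $i$ and $i'$.

**Lemma 5.** *An admissible pair ending with $n\ne n'$ exists if and only if $\theta$ is resonant. For $b$ as in (13), there is one that starts and ends at site 1 and ends with $n-n'=b$.*

*Proof. Necessity.* The vector $n-n'$ must change between some two consecutive meetings of the walkers. Since $w=0$ at a meeting, we may restrict to that stretch and restart the counts at zero. Label the walkers so that $i\le i'$ throughout it.

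Place site $i$ at the point $p_i$ of the real line, and let $\ell,\ell'$ be the distances traveled. If the walkers start at $i_0$, then $\ell=2n\cdot\theta-(p_i-p_{i_0})$, and similarly for $\ell'$. Thus $\ell'-\ell=2w-(p_{i'}-p_i)$, and (14) gives

$$|\ell'-\ell|\le p_{i'}-p_i .$$

In particular, both walks have the same total length $\ell^*$.

Let $\phi(s)$ and $\tilde\phi(s)$ be the locations of the first and second walker after traveling a distance $s$, interpolated linearly. Both functions are 1-Lipschitz. At any stage, for $s$ between $\ell$ and $\ell'$,

$$\tilde\phi(s)-\phi(s)\ge p_{i'}-p_i-|\ell'-s|-|s-\ell|\ge0 .$$

The intervals with endpoints $\ell,\ell'$ at consecutive stages share an endpoint. The first is $\{0\}$ and the last is $\{\ell^*\}$, so they cover $[0,\ell^*]$. Hence $\phi\le\tilde\phi$ everywhere.

The first walker therefore travels at least as far inside $[0,p_{j+1}]$ as the second. Since the walks have the same endpoints, the difference of these distances is $2\sum_{k\le j}(n_k-n'_k)\theta_k$. So the final value of $n-n'$ satisfies (13).

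*Sufficiency.* Start both walkers at 1. For $k=1,\dots,K$ in turn, the first makes $[b_k]^+$ round trips $k\to k+1\to k$ and then steps to $k+1$. The second does the same with $[-b_k]^+$ round trips. At the end $n-n'=b$.

We interleave the steps so as to keep $0\le w\le p_{i'}-p_i$. The following steps preserve these inequalities:

- any down step of the first walker, or up step of the second;
- an up step of the first, if $w\ge\theta_i$;
- a down step of the second, if $w\le p_{i'-1}-p_i$.

Suppose that some steps remain, and that neither walker's next step is of the first kind. If the second walker has finished, then $b\cdot\theta=0$ shows that $w$ is the total length of the first walker's remaining up steps. So $w\ge\theta_i$, and the first walker can move.

Otherwise the second walker is about to step from some $k+1$ to $k$. Then $b_k<0$ and

$$n'\cdot\theta\le p_k+\sum_{l\le k}[-b_l]^+\theta_l .$$

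If $i<k$, then either $w\ge\theta_i$ or $w<\theta_i\le p_k-p_i$, so one walker can move. If $i\ge k$, the first walker has completed its round trips of index less than $k$, because it is not about to step down. It has none of index $k$. Hence

$$n\cdot\theta\ge p_i+\sum_{l\le k}[b_l]^+\theta_l .$$

By (13), $w\le p_k-p_i$, so the second walker can move.

Both walkers thus finish at $N$ with $w=0$. Finally, let the first and then the second walk down to 1. ∎

**Theorem 4.** *Consider the serial line with $x_0=\theta_F$.*

*(a) Under B2, every non-resonant $\theta$ is regular. If B1 also holds at $\theta$, then $\nabla J(\theta)=\mathbb E[\nabla L(\theta)]$.*

*(b) Let the demand rate be a constant $\rho>0$. Let the machine rates be independent irreducible two-state Markov chains with values $0$ and $\bar\mu_i>0$. Let $\theta$ be resonant. Then $\mathbb E[X]$ and $\mathbb E[X^-]$ are not differentiable at $\theta$, for every discounted criterion and for every sufficiently large horizon $T$. For each such criterion and each choice of the other cost coefficients, $J$ is differentiable at $\theta$ for at most one value of $c_D$.*

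*Proof of (a).* Fix $(\omega,t)$ as in Lemma 4, and take two tight grid chains from the same machine at time $t$. Read them forward in time as two walkers, and merge their steps chronologically. A step $k\to k+1$, $k\ge1$, adds $\theta_k$ to the weight. All other steps add zero.

Each initial part of a walk is itself a tight chain. By Lemma 4(i), both walkers have accumulated the same amount of capacity, say $\sigma(s)$, at each time $s$. So at a stage occurring at time $s$,

$$Z_i(s)=\sigma(s)+n\cdot\theta,\qquad Z_{i'}(s)=\sigma(s)+n'\cdot\theta .$$

If $1\le i\le i'$, this gives $w=y_i(s)+\dots+y_{i'-1}(s)\in[0,p_{i'}-p_i]$.

A walker at node 0 has not yet moved. So if $i=0<i'$, then $n=0$ and

$$0\le n'\cdot\theta=w=Z_{i'}(s)-D(s)\le p_{i'},$$

where we used $m_{(1,0)}=0$. If both walkers are at node 0, then $w=0$. The cases $i>i'$ are symmetric. Thus (14) holds throughout once node 0 is identified with site 1.

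To obtain a common starting site, let both walkers first descend from $N$ to their initial positions, during which $w=0$. The pair is now admissible. Since $\theta$ is not resonant, Lemma 5 gives $n=n'$ at the end. All tight grid chains from a given machine therefore have the same affine weight function. So each $Z_i(t;\cdot)$ is affine near $\theta$, and Lemma 4(ii) and Theorem 2 complete the proof.

*Proof of (b).* B1 holds because the demand is linear and the inputs are nondecreasing. Take $b$ from (13) and the corresponding pair of walks from Lemma 5, with $R$ steps in total. We construct an event of positive probability on which both walks are parts of tight chains.

*The event.* First, all machines go down and stay down for longer than $(\theta_F+Rp_N)/\rho$. At the end $s_0$ of this period, $x<-Rp_N$.

Then $R$ phases follow, one before each step. In a phase, the machines at the walkers' current positions stay down. The other machines come up one at a time, all remain up for longer than $Np_N/\min_j\bar\mu_j$, and go down one at a time. The step is then taken, while all machines are down. After the last step, all machines stay down for at least one time unit.

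These requirements prescribe finitely many transitions and lower bounds on holding times. So for some deterministic $T_0$, they are met before $T_0$ with positive probability.

In each phase some machine stays down, so every machine produces at most $p_N$. Consequently $x<0$ from $s_0$ through the final unit interval, and $F$ is never full during that time.

*The state at the end of a phase.* A machine that is up and has no tight outgoing arc produces at full rate. The total production in a phase is at most $Np_N$. So at some time while all unoccupied machines are up, each of them has a tight outgoing arc. Following tight arcs from any of them leads to an occupied machine, whose output is fixed. No output can then increase for the rest of the phase.

At the end of the phase, then, every unoccupied machine has an empty upstream buffer or a full downstream buffer. Machine 1 is not blocked, and machine $N$ is never starved. Let $i\le i'$ be the walkers' positions. Induction along the line gives:

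- $W_1,\dots,W_{i-1}$ are empty;
- $W_{i'},\dots,W_K$ are full;
- among $W_i,\dots,W_{i'-1}$, every buffer upstream of a non-full one is empty.

*Every step crosses a tight arc.* We prove this by induction, together with the identity $Z_{i'}-Z_i=w$, which holds at $s_0$. An up step needs a full buffer, and a down step needs an empty one.

The first two facts above cover every step that increases the distance between the walkers. For $i<i'$, the third fact gives

$$y_i=\min(w,\theta_i),\qquad y_{i'-1}=[\,w-(p_{i'-1}-p_i)\,]^+ .$$

If the lower walker steps up, admissibility after the step gives $w\ge\theta_i$, so $W_i$ is full. If the upper walker steps down, it gives $w\le p_{i'-1}-p_i$, so $W_{i'-1}$ is empty.

The output at a walker's position rises by $\theta_k$ on a step across a full $W_k$. It is unchanged on a step across an empty buffer, and during a phase. This preserves $Z_{i'}-Z_i=w$ and completes the induction.

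*The kink.* A machine that is down loses no capacity. Joining either walk to one fixed tight chain from $(1,s_0)$ therefore gives a tight chain from $(1,t)$, for every $t$ in the final unit interval. The counts of these two chains differ by $b$.

Take $v=(0,b)$, and let $\Delta(t)$ be the sum of the derivatives of $x(t;\cdot)$ in the directions $v$ and $-v$. By concavity, $\Delta\le0$ everywhere. By (9), $\Delta\le-\sum_kb_k^2$ on the set of $(\omega,t)$ just constructed, where also $x<0$. This set has positive $\mathbb P\otimes\lambda$ measure for a discounted criterion, and for a horizon $T\ge T_0$. Theorem 2 gives

$$(\mathbb E X)'(\theta;v)+(\mathbb EX)'(\theta;-v)=\mathbb E\int\Delta\,d\lambda<0 ,$$

so $\mathbb E[X]$ is not differentiable at $\theta$.

The function $[-x(t;\cdot)]^+$ is convex. The sum of its derivatives in the directions $\pm v$ is thus nonnegative, and it equals $-\Delta$ where $x<0$. The corresponding sum for $\mathbb E[X^-]$ is therefore strictly positive. Finally, $J'(\theta;v)+J'(\theta;-v)$ is affine in $c_D$ with this positive slope, so it vanishes for at most one $c_D$. ∎

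The inputs in part (b) satisfy both B1 and B2. For that line, the expected discounted backlog is therefore differentiable at $\theta$ **if and only if** $\theta$ is not resonant. For short lines the criterion reads as follows.

- With two machines, the gradient exists everywhere, even though A3 fails.
- With three machines, it exists exactly when $\theta_1/\theta_2$ is irrational.
- With four machines, it fails exactly when some nonzero integer relation $b\cdot\theta=0$ has $b_1b_3\le0$. The order of the buffers matters: the gradient exists at sizes $(1,\,1+\sqrt2,\,\sqrt2)$ and fails at $(1,\,\sqrt2,\,1+\sqrt2)$.

For every $N\ge3$, the resonant set is dense, and it contains all allocations with equal sizes or integer sizes. The two-sided identity (12) thus cannot be extended to all parameter values in longer lines, while the directional identity (11) holds at the resonant points as well.
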